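# SHORT CYCLES OF ALTERNATING DIRECTION IMPLICIT PARAMETERS FOR COMPLEX SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the alternating direction implicit (ADI) method is limited by the modulus of the complement of two spectral sets $E$ and $F$. We ask how many steps an optimal cycle of length $l$ loses against this limit when $E$ lies in the right half-plane and $F$ is its mirror image in the imaginary axis. For convex $E$, any fixed fraction less than one of the limiting rate is reached with $O(\log\kappa)$ parameters, where $\kappa$ measures the diameter of $E$ relative to its distance from the axis. For a segment parallel to the axis, with ratio $R\ge2$ of half-length to distance, the loss is $(\log N)^2/(2\pi^2)+O(\log N)$ steps, where $N=\min\{l,R\}$, uniformly in $l\ge2$ and $R$. For fixed $l$ and $R\to\infty$, the rate is determined by the best constant in Hilbert's inequality with $l+1$ optimally placed nodes.

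**Key words.** optimal ADI parameters, rational Zolotarev problem, condenser capacity, Hilbert's inequality, convection-diffusion equation

**AMS subject classifications.** 65F10, 30E10, 31A15

## 1. Introduction.

The ADI method solves a matrix equation $AX-XB=Y$, such as a discretized separable elliptic problem, by alternating shifted solves with $A$ and $B$. If the spectra of $A$ and $B$ lie in disjoint compact sets $E$ and $F$, the best bound for the spectral radius of a cycle of $l$ steps is the *Zolotarev number*

$$\sigma_l=\min_{r\in\mathbf R_{ll}}\frac{\max_{z\in E}|r(z)|}{\min_{z\in F}|r(z)|}.\tag{1.1}$$

Here $\mathbf R_{ll}$ is the set of rational functions of degree at most $l$, and the zeros and poles of $r$ are the parameters.

Throughout this paper, $E$ is a compact convex subset of the open right half-plane with more than one point, and $F=\{-\bar z:z\in E\}$. The complement of $E\cup F$ is conformally equivalent to an annulus $1<|w|<\rho$. Gonchar [5] showed that $\sigma_l\ge\rho^{-l}$ and $\sigma_l^{1/l}\to1/\rho$.

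Starke [12] studied the rectangles

$$E=\{z:\ \alpha\le\operatorname{Re}z\le\beta,\ |\operatorname{Im}z|\le\gamma\},\tag{1.2}$$

including the *complex intervals* $\beta=\alpha$, which occur when convection dominates. He observed in examples that two optimal parameters do surprisingly well against 22 generalized Leja points. Since every new parameter requires a new factorization, it is natural to ask how close a short cycle can come to the limiting rate. We define the *number of lost steps* $D_l$ and the *efficiency* $\eta_l$ by

$$\sigma_l=\rho^{-(l-D_l)},\qquad \eta_l=1-D_l/l.\tag{1.3}$$

Repeating the optimal cycle gives the fraction $\eta_l$ of the limiting rate $\log\rho$.

For disks, $D_l=0$ [13]. For real intervals, Zolotarev's solution shows that an efficient cycle has length proportional to the logarithm of the condition number (see [1], [16]). For more general sets, Ganelius [3] proved $\sigma_l\le4000\,l^2\rho^{-l}$. Rubin, Townsend, and Wilber [10] improved this to $\sigma_l\le(9+o(1))\rho^{-l}$ for convex Jordan regions. Individual solutions can be computed numerically [6], [15].

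These general bounds say nothing until $l$ is of order $1/\log\rho$. For (1.2) this quantity is at least $\gamma/(2\pi\alpha)$, so short cycles lie outside their range when the gap between $E$ and $F$ is narrow.

Our purpose is to estimate $D_l$ uniformly in the degree and the geometry. For complex intervals with $R=\gamma/\alpha\ge2$ and $l\ge2$ we prove

$$D_l=\frac{\log^2N}{2\pi^2}+O(\log N),\qquad N=\min\{l,R\}.\tag{1.4}$$

Thus the cycle length needed for a given efficiency stays bounded as the gap closes. For every convex $E$ we prove

$$1-\eta_l\le C\Big(\frac{\log\kappa}{l}\Big)^{1/3}\log\Big(2+\frac{l}{\log\kappa}\Big),\qquad \kappa=3+\frac{\operatorname{diam}E}{\operatorname{dist}(E,i\mathbb R)}.\tag{1.5}$$

So the logarithmic cycle length known for real intervals is always enough, although $1/\log\rho$ can be of order $\kappa$.

Section 2 translates the problem into Green potentials. In §3 we construct parameters for complex intervals. In §4 we prove the matching lower bound and treat rectangles. Convex sets are the subject of §5. In §6 we find the limit of $\eta_l$ on complex intervals as $R\to\infty$, and §7 returns to the convection-diffusion equation.

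The letter $C$ and the $O$-symbols denote absolute constants unless a dependence is indicated.

## 2. Reduction to Green potentials.

From now on we rotate the plane, so that $E$ lies in the upper half-plane $\mathbb H$ and $F=\bar E$. We write $z=x+iy$. For a list $Z$ of points $\zeta_j\in\mathbb H$, with repetitions allowed, put

$$G(z,\zeta)=\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|,\qquad G_Z=\sum_jG(\cdot,\zeta_j).$$

Let $L_l$ be the supremum of $\min_EG_Z$ over lists of length $l$. Let $n(E,L)$ be the least length of a list with $G_Z\ge L$ on $E$. Adding points can only increase $G_Z$. For a polynomial $p$ we write $p^\#(z)=\overline{p(\bar z)}$.

A spectral factorization shows that the customary symmetric choice of parameters loses nothing.

**LEMMA 2.1.** *We have $\sigma_l=e^{-2L_l}$.*

*Proof.* The Blaschke product with zeros $Z$ gives the ratio $\exp(-2\min_EG_Z)$ in (1.1).

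Conversely, let $r=p/q$, in lowest terms, have ratio $a^2$. Scale it so that $|r|\le a$ on $E$ and $|r|\ge1/a$ on $\bar E$. The polynomial $pp^\#+qq^\#$ is positive on $\mathbb R$. It therefore equals $ss^\#$, where $\deg s\le l$ and the zeros of $s$ lie in the lower half-plane. Then

$$\frac{s^\#}{s}=\Big(\frac pq+\frac{q^\#}{p^\#}\Big)\frac{qp^\#}{s^2}.$$

The last factor has modulus at most $1/2$ on $\mathbb R$, and hence in $\mathbb H$. So the Blaschke product $s^\#/s$ has modulus at most $a$ on $E$. □

Let $\omega$ be the harmonic measure of $E$ in $\mathbb H\setminus E$, extended by $1$ to $E$. Then $\omega=\int G(\cdot,\zeta)\,d\mu(\zeta)$, where $\mu$ is a positive measure on $\partial E$ without atoms [11]. Denote its mass by $c=c(E)$. The Dirichlet integral of $\omega$ is $2\pi c$, and odd reflection in $\mathbb R$ gives $\log\rho=2/c$. Hence

$$D_l=l-cL_l.\tag{2.1}$$

Suppose $Z$ has length $l$ and $G_Z\ge L$ on $E$. The minimum principle and the symmetry of $G$ give

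$$G_Z\ge L\omega\ \text{ in }\mathbb H,\qquad l-cL=\sum_j\big(1-\omega(\zeta_j)\big)+\int(G_Z-L)\,d\mu.\tag{2.2}$$

If $y=h(x)$ is the lower boundary of $E$, the Cauchy–Schwarz inequality on the vertical segments below $E$ gives

$$2\pi c\ge\int\frac{dx}{h(x)}.\tag{2.3}$$

We call a rectangle $I\times[b,2b]$ with $|I|\le2b$ a *box*. Since $G(z,\zeta)\ge1/C$ for $z,\zeta$ in a box, $C(1+L)$ points suffice to reach the level $L$ there.

After scaling, a complex interval becomes

$$S=[-R,R]+i,\qquad R\ge2.$$

We put $d=d(x)=\big||x|-R\big|$ and call $\{|x|<R,\ 0<y<1\}$ the *channel*. The lower edge of $S$ is its *front* and the upper edge its *back*. If $k_f$ and $k_b$ are the values of $|\partial_y\omega|$ on these edges, then $2\pi\,d\mu=(k_f+k_b)\,dx$.

**LEMMA 2.2.** *For $E=S$ the following hold.*

(i) *$y(1-3e^{-d})\le\omega\le y$ in the channel.*

(ii) *$\omega(x+i)\le2/d$ for $|x|>R$.*

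(iii) *$k_f\ge1$. For $d\ge1$ we have $k_f\le C$ and $\pi k_b\le1/d+1/R$. Moreover $\mu(\{d\le1\})\le C$.*

(iv) *$R/\pi\le c\le R/\pi+C\log R$. For the rectangle $[-R,R]\times[1,\beta]$ the same holds with $\log(R+\beta)$ in place of $\log R$.*

*Proof.* In the channel the maximum principle gives
$$0\le y-\omega\le\frac{\sin y\,\cosh x}{\sin1\,\cosh R},$$
which proves (i).

The harmonic measure of $[-R,R]$ in $\mathbb H$ is at least $1/4$ on $S$. At $x+i$ with $|x|>R$ it is at most $1/(\pi d)$. This proves (ii).

The bounds for $k_f$ follow from $\omega\le y$ and from the gradient estimate after reflection in $S$. In the half-plane $y>1$, $\omega$ dominates the harmonic measure of $S$, so $\pi k_b\le(R-x)^{-1}+(R+x)^{-1}$. The last claim in (iii) follows from $\omega(\pm R+i)=1$.

The lower bound in (iv) is (2.3). For the upper bound, apply Dirichlet's principle to $\min\{1,\,y/(1+(|x|-R)_+)\}$, cut off linearly between $|z|=R+\beta$ and $|z|=2(R+\beta)$. The channel contributes $2R$ to the Dirichlet integral, and the rest contributes $O(\log(R+\beta))$. □

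## 3. Nearly optimal parameters for complex intervals.

An extremal polynomial on an arc behaves like the sum of the two boundary values of one analytic function. This idea goes back to Widom [17]; see [14] and [2] for arcs whose two sides carry different harmonic measure. We use it with weights on the two edges that add up to one. The weight on the back is of order $1/(1+d)$, which moves the zeros behind the segment.

**THEOREM 3.1.** *There is an absolute constant $L_0\ge4$ such that, for all $R\ge2$ and $L\ge L_0$,*

$$n(S,L)\le cL+\frac{\log^2R}{2\pi^2}+C\log R.\tag{3.1}$$

*Proof.* *Step 1. The weights.* Let $W$ be the union of the half-strip $\{|x|<R,\ y>0\}$ and the open unit disks about $\pm R+i$. With $\xi=z-i$, put

$$s=\Big(\frac{R^2-\xi^2}{(R+2)^2-\xi^2}\Big)^{1/2},\qquad V=-\log\Big|\frac{1+s}2\Big|.$$

Let $\mathcal X$ be the two-sheeted Riemann surface of $s$ over $W$. It is an annulus, and the two edges of $S$ form an analytic closed curve $\Gamma$ around it. In the strip $|x|<R$ the function $s^2$ omits $(-\infty,0]$. We identify $W\setminus S$ with the sheet on which $\operatorname{Re}s>0$ in the channel and $\operatorname{Re}s<0$ above $S$. The point over $z$ on the other sheet is denoted by $\hat z$.

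Since $|x|<R+1$ in $W$, we have $|s|<1$. Thus $V$ is harmonic and nonnegative on $\mathcal X$. From $1-s^2=4(R+1)/((R+2)^2-\xi^2)$ we obtain

$$\begin{aligned}&V\le\log2&&\text{where }\operatorname{Re}s\ge0,\\&V=\log(1+d)+O(1)&&\text{where }\operatorname{Re}s\le0\text{ and }y\le2,\\&V\le1-s^2\le C/(1+d)&&\text{on the front of }S.\end{aligned}\tag{3.2}$$

Let $v$ be the bounded harmonic function in $\mathbb H\setminus S$ with boundary values $V$ on the two edges and $0$ on $\mathbb R$. The maximum principle, applied first in $\mathbb H\setminus S$ and then in the channel, gives

$$0\le v\le C+\log|z+i\pm R|,\qquad v\le C\ \text{ in the channel}.\tag{3.3}$$

Put $U=L\omega+v$ and $2\pi\nu=\int_{\mathbb R}\partial_yU\,dx$. Green's formula for $v$ and $1-\omega$ expresses the flux of $v$ as $\int(V_fk_f+V_bk_b)\,dx$, where the subscripts refer to the edges. By (3.2) and Lemma 2.2(iii),

$$\nu\le cL+\frac1{\pi^2}\int_1^R\frac{\log t}{t}\,dt+C\log R=cL+\frac{\log^2R}{2\pi^2}+C\log R.\tag{3.4}$$

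After increasing $L$ by less than $1/c$, we may assume that $\nu$ is an integer.

*Step 2. Continuation to the second sheet.* Let $z^*=\bar z+2i$. The involution $(z,s)\mapsto(z^*,\bar s)$ fixes $\Gamma$, exchanges the sheets, and preserves $V$. Since $U-L-V$ vanishes on $\Gamma$, reflection continues $U$ to the part of $\mathcal X$ with $y<2$:

$$U(\hat z)=2L+2V(\hat z)-U(z^*).\tag{3.5}$$

The second sheet above $S$ adjoins the channel of the first sheet. Alternate reflections in $y=0$ and $y=1$ continue $U$ from the channel to a harmonic function $U_0$ on the whole strip $|x|<R$. If $V_0$ is the branch of $V$ with $\operatorname{Re}s>0$, then
$$U_0(\bar z)=-U_0(z),\qquad U_0(z)+U_0(z^*)=2L+2V_0(z).$$
Hence $U_0(z+2i)\ge U_0(z)+2L$. In the channel, $0\le U_0\le Ly+C$. It follows that $U_0\ge Ly-C$ for $1\le y\le2$, that $U_0\ge2L$ for $2\le y\le3$, and that

$$U(\hat z)=U_0(z)\ge L(y+1)/2-C\qquad(|x|<R,\ y>1).\tag{3.6}$$

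Now $U$ is harmonic on all of $\mathcal X$, and its conjugate has period $\pm2\pi\nu$. So there is an analytic function $f$ on $\mathcal X$ with $|f|=e^{-U}$. The sum $\Phi(z)=f(z)+f(\hat z)$ is analytic in $W$. On $S$ the function $s$ is real, so

$$|\Phi|\le e^{-L}\Big(\frac{1+s}2+\frac{1-s}2\Big)=e^{-L}\quad\text{on }S.\tag{3.7}$$

*Step 3. The second term is small near $\partial W$.* Let $g(z)=f(\hat z)/f(z)$, so that $\log|g|=U(z)-U(\hat z)$. Let $T$ be the set of points of $W$ at distance less than $1/2$ from $\partial W$. These points have distance more than $1/2$ from $S$. We claim that, if $L_0$ is large enough,

$$|g|\le\frac{e^{-y}}{2(1+d)}\quad\text{on }T.\tag{3.8}$$

Three cases cover $T$.

(a) Let $z\in T$ lie in one of the two disks, say the right one. Comparison with the harmonic measure of the half-line $(-\infty,R]+i$ gives $\omega(z)\le1-c_0$ with an absolute $c_0>0$. By (3.3) and (3.5), $\log|g|\le-c_0L+C$.

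(b) Let $|x|<R$ and $y<1/2$. Then $U(z)\le L/2+C$ and $U(z^*)\le L+\log(1+d)+C$. By (3.2) and (3.5), $\log|g|\le-L/2-\log(1+d)+C$.

(c) At the remaining points, $R-1/2<|x|<R$ and $y>3/2$. Here we use
$$\log|g|\le-L(y-1)/2+\log(1+d+y)+C,$$
which holds everywhere above $S$ by (3.3) and (3.6).

This proves (3.8). The last inequality also shows that $g\to0$ as $y\to\infty$. Therefore $\Phi$ has a finite list $Z$ of zeros, and none of them lies in $T$.

*Step 4. The potential of the zeros.* Choose a smooth function $\chi$ whose first two derivatives are bounded by absolute constants. It is to vanish outside $W$ and within $1/6$ of $\partial W$, and to equal $1$ at points of $W$ farther than $1/3$ from $\partial W$. Put
$$u=-U+\chi\log|1+g|.$$
On $W\setminus T$, which contains a neighborhood of $S$, this is $\log|\Phi|$. Hence, in $\mathbb H$,
$$\Delta u=2\pi\sum_{\zeta\in Z}\delta_\zeta+J,\qquad|J|\le\frac{Ce^{-y}}{1+d}.$$
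Here $J$ is supported in $T$, and its bound follows from (3.8) and the gradient estimate for the harmonic function $\log|1+g|$. The function $u$ equals $-U$ near $\mathbb R$ and is bounded near infinity. Consequently

$$-u=G_Z+\frac1{2\pi}\int G(\cdot,\zeta)J(\zeta)\,dA(\zeta).\tag{3.9}$$

Comparing the fluxes through $\mathbb R$, we find that $Z$ has length $\nu-\frac1{2\pi}\int J\,dA\le\nu+C\log R$. Moreover,
$$\int_0^\infty G(x+i,x'+iy')\,e^{-y'}dy'\le\frac C{1+(x-x')^2}.$$
Splitting the $x'$-integral at $|x-x'|=d(x)/2$ shows that the integral in (3.9) is $O(1/(1+d))$ on $S$. With (3.7) this gives
$$G_Z\ge L-\frac C{1+d}\quad\text{on }S.$$

Finally, add a fixed, sufficiently large number of copies of each point $\pm R+2^ki$ with $1\le2^k\le2R$. A point with $2^k$ comparable to $1+d$ contributes at least $1/(C(1+d))$, so the deficit disappears. We have added $O(\log R)$ points, and (3.1) follows from (3.4). □

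Short cycles correspond to small levels $L$. These are handled by using the parameters of a segment farther from the axis.

**COROLLARY 3.2.** *Let $A\ge1$, $0<L\le A$, $R\ge1/2$, and $t=e+LR$. Then*

$$n\big([-R,R]\times[1,2R],\,L\big)\le\frac{LR}\pi+\frac{\log^2t}{2\pi^2}+C_A\log t.\tag{3.10}$$

*Proof.* Put $L_1=\max\{L_0,4A\}$, $a=L_1/L$, and $R'=R/a+2\log t$. Then $2\le R'\le3t$. Apply Theorem 3.1, after scaling, to $S'=[-aR',aR']+ia$ at the level $L'=L_1/(1-3t^{-2})$. By Lemma 2.2(iv), the length of the resulting list $Z$ is bounded by the right side of (3.10).

We have $G_Z\ge L'\omega'$, where $\omega'$ belongs to $S'$. At points of the rectangle with $y\le a$, Lemma 2.2(i) gives $\omega'\ge(1-3t^{-2})/a$. From points with $y>a$, the segment $S'$ is seen under an angle of at least $\pi/4$, so $\omega'\ge1/4$. In both cases $G_Z\ge L$. □

## 4. The number of lost steps.

Identity (2.2) displays two sources of loss: the distance of the zeros from $E$, and the oscillation of $G_Z$ on $E$. A weighted form of Jensen's formula will show that they cannot both be small.

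**THEOREM 4.1.** *Let $E$ be given by* (1.2), *with $R=\gamma/\alpha\ge2$.*

(a) *If $\beta=\alpha$ and $l\ge2$, then*
$$D_l=\frac{\log^2N}{2\pi^2}+O(\log N),\qquad N=\min\{l,R\}.$$

(b) *If $\beta\ge\alpha$ and $2\le l\le R$, then*
$$D_l=\frac{\log^2l}{2\pi^2}+O\big(\log l+\log(2+\beta/\gamma)\big).$$

*Proof.* We scale so that $\alpha=1$.

*The upper bound in* (a). Let $\Delta$ be the sum of the last two terms of (3.1). If $l\ge cL_0+\Delta$, then $N=R$, and Theorem 3.1 with $L=(l-\Delta)/c$ gives $D_l\le\Delta$.

Otherwise $\pi l\le AR$ for an absolute constant $A$. Let $\Delta'$ be the sum of the last two terms of (3.10) at $t=e+\pi l$. If $l>\Delta'$, apply Corollary 3.2 with $L=\pi(l-\Delta')/R$. Since $c\ge R/\pi$, we obtain $D_l\le\Delta'$. This is trivially true if $l\le\Delta'$. As $l\le CN$, the upper bound follows.

*The lower bound in* (a). Let $Z$ consist of $l$ points $\zeta_j=x_j+iy_j$. Since
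$$G(x+i,\zeta_j)=\operatorname{artanh}\frac{2y_j}{(x-x_j)^2+y_j^2+1},$$
we can arrange $|x_j|\le R$ and $y_j\ge1$ without decreasing $G_Z$ on $S$. Put $L=\min_SG_Z$ and $D=l-cL\ge0$. We must bound $D$ from below, so we may assume that $N$ is large and $D\le\log^2N$.

Set
$$b=R/N\ge1,\qquad\delta=b\log^3N\le R.$$
From $cL\ge l/2$ we obtain $L\ge1/(Cb)$ and $1-e^{-2L}\ge1/(Cb)$.

Let $v(x)=(G_Z-L\omega)(x+i)\ge0$. Because $\int_{\mathbb R}G(x+i,\zeta)\,dx=2\pi$ when $\operatorname{Im}\zeta\ge1$, we have

$$\int_{\mathbb R}v\,dx=2\pi D.\tag{4.1}$$

On each side of $[-R,R]$, $G_Z(x+i)$ decreases as $d$ grows. Averaging over $\delta/2\le d\le\delta$ and using Lemma 2.2(ii) and (4.1), we find for large $N$ that

$$G_Z(x+i)\le\frac{4L+4\pi D}\delta\le\frac L2\qquad(|x|\ge R+\delta).\tag{4.2}$$

Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_1(x)=\chi_0((|x|-R)/\delta)$. Let $\chi$ be the bounded harmonic function in $y>1$ with boundary values $\chi_1$, and let
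$$k(x)=-\partial_y\chi(x+i)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\chi_1(x)-\chi_1(t)}{(x-t)^2}\,dt.$$
Then $k>0$ for $|x|\le R+\delta$, and $|k|\le CR/x^2$ for $|x|\ge4R$. Furthermore,

$$|k|\le\frac C{d+2\delta},\qquad\int_{\mathbb R}|k|\,dx\le C\log N,\qquad k\ge\frac1{\pi(d+2\delta)}\ \text{ on }[-R,R].\tag{4.3}$$

The solution formula for the Neumann problem gives

$$\int_{\mathbb R}k(x)\log|x-w|\,dx=-\pi\chi(w+i)\qquad(\operatorname{Im}w\ge0).\tag{4.4}$$

The left side is unchanged when $w$ is replaced by $\bar w$.

Now consider
$$Q(x)=\frac{\exp\big(2G_Z(x+i)-2L\big)-1}{1-e^{-2L}}.$$
The function $-Q$ is a monic polynomial of degree $2l$ divided by $\prod_j|x+i-\zeta_j|^2$. Apply (4.4) to every linear factor, and use $\chi\le1$ for the $2l$ factors of the numerator. This gives
$$\int_{\mathbb R}k\log\frac1{|Q|}\,dx\le2\pi\sum_j\big(1-\chi(\zeta_j)\big).$$
By Lemma 2.2(ii) and the maximum principle, $1-\omega\ge(1-2/\delta)(1-\chi)$ for $y\ge1$. Also $\sum_j(1-\omega(\zeta_j))\le D\le\delta$. Replacing $\chi$ by $\omega$ in the sum therefore costs only a constant. Since $2\pi\,d\mu\ge dx$, identity (2.2) yields

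$$2\pi D\ge\int_{-R}^Rv\,dx+\int_{\mathbb R}k\log\frac1{|Q|}\,dx-C.\tag{4.5}$$

We split the last integral into three parts.

- For $|x|\ge R+\delta$, (4.2) gives $1/2\le|Q|\le1$. This part is $O(\log N)$.
- For $R<|x|<R+\delta$, we have $G_Z-L\le v$. Hence $|Q|\le\max\{1,Cbve^{2v}\}$ and $\log|Q|\le Cbv$. This part is at least $-CbD/\delta\ge-C$.
- For $|x|\le R$, we have $0\le Q\le Cbve^{2v}$, and $\int_{-R}^R kv\,dx\le CD/\delta\le C$. This part is at least $-\int_{-R}^Rk\log(bv)\,dx-C\log N$.

Insert these estimates into (4.5) and use $v\ge k\log(v/k)$. Together with (4.3) we obtain

$$\begin{aligned}2\pi D&\ge\int_{-R}^Rk\log\frac1{bk}\,dx-C\log N\\&\ge\frac2\pi\int_{2\delta}^{R+2\delta}\frac{\log(t/b)}t\,dt-C\log N\ \ge\ \frac{\log^2N}\pi-C\log N.\end{aligned}$$

This proves (a).

*Part* (b). The part of $E$ above $y=2R$ is covered by $O(\log(2+\beta/R))$ boxes. So the upper bound follows from Corollary 3.2 as before. For the lower bound, $S\subseteq E$ implies $L_l(E)\le L_l(S)\le\pi l/R$. By Lemma 2.2(iv),
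$$D_l(E)\ge D_l(S)-C\frac lR\log(R+\beta).$$
It remains to note that $(l/R)\log R\le C\log l$ for $2\le l\le R$. □

In particular, for complex intervals and all $l\ge R\ge2$,

$$\sigma_l\,\rho^l=e^{2D_l/c}=1+\frac{\log^2R}{\pi R}+O\Big(\frac{\log R}R\Big).\tag{4.6}$$

For real intervals, $\sigma_l\rho^l$ tends to $4$ as $l\to\infty$ [1, Cor. 3.2].

## 5. Convex spectral sets.

**THEOREM 5.1.** *Let $E\subset\mathbb H$ be compact and convex, with more than one point. Put $\kappa=3+\operatorname{diam}E/\operatorname{dist}(E,\mathbb R)$ and $K=\log\kappa$. Then, for all $l\ge1$,*

$$1-\eta_l\le C\,(K/l)^{1/3}\log(2+l/K).$$

*Proof.* We combine an estimate for short cycles with one for long cycles:

$$D_l\le C\sqrt{Kl}\,\log(2+l/K)\qquad(K\le l\le c),\tag{5.1}$$

$$D_l\le Cc\log(2+l/c)\qquad(l\ge1).\tag{5.2}$$

*Proof of* (5.1). Put $\varepsilon=(K/l)^{1/2}\log(2+l/K)<2$, and let $0<L\le l/c\le1$. The lower boundary $h$ is convex, with values in $[a,\kappa a]$, where $a=\operatorname{dist}(E,\mathbb R)$. Its domain can therefore be cut into at most $M=\lceil CK/\varepsilon\rceil$ intervals $I$ on which $h\le(1+\varepsilon)h_I$, where $h_I=\min_Ih$. We may assume $M\ge K$. With $R_I=|I|/(2h_I)$, inequality (2.3) gives
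$$\sum_IR_I\le\pi(1+\varepsilon)c.$$

Whenever $|I|\ge h_I$, apply Corollary 3.2 to $I\times[h_I,|I|]$. Since $\log^2(e+t)$ is concave, the total number of points used is at most
$$(1+\varepsilon)cL+CM\log^2(e+3\pi l/M).$$

The curve $\partial E$ consists of at most four arcs that are monotone in both coordinates. It is thus covered by $O(M+K)$ cells $I\times[2^ka,2^{k+1}a]$. If $2^{k+1}a\le|I|$, the part of $E$ in such a cell has already been treated. Otherwise the cell is a box and needs $O(1)$ further points.

Now $G_Z\ge L$ on $\partial E$, and hence on $E$. Therefore
$$n(E,L)\le cL+\varepsilon l+C(K/\varepsilon)\log^2(2+l/K)\le cL+\Delta,$$
where $\Delta$ is the right side of (5.1). If $l>\Delta$, take $L=(l-\Delta)/c$. Otherwise (5.1) is trivial.

*Proof of* (5.2). We use the classical discretization of the equilibrium measure. Cut $\partial E$ into $l$ arcs of $\mu$-mass $c/l$, and choose one point on each. Fix $z\in E$ and put
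$$\theta=(2+l/c)^{-2},\qquad r_0=\tfrac12\min\{y,\operatorname{diam}E\},\qquad\varphi(\zeta)=\log\frac{|z-\bar\zeta|}{\max\{|z-\zeta|,\theta r_0\}}.$$
Then $\varphi\le G(z,\cdot)$, and $\int\varphi\,d\mu$ is the mean of $\omega$ over the circle of radius $\theta r_0$ about $z$.

The set $E$ joins $z$ to the circle of radius $r_0$. By Beurling's estimate [4, Chap. III], the harmonic measure of that circle, in its disk with $E$ removed, is at most $C\sqrt\theta$ on the smaller circle. Hence $\int\varphi\,d\mu\ge1-C\sqrt\theta$.

With $t=|z-\zeta|$, we have $|\nabla\varphi|\le2\min\{1/t,\,y/t^2\}$ for $t>\theta r_0$, and $|\nabla\varphi|\le1/y$ for $t<\theta r_0$. By convexity, the part of $\partial E$ in a disk of radius $t$ has length at most $2\pi t$. Summing over dyadic annuli, we see that the variation of $\varphi$ along $\partial E$ is at most $C\log(1/\theta)$. This variation bounds the quadrature error, so
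$$G_Z(z)\ge\frac lc\big(1-C\sqrt\theta\big)-C\log\frac1\theta\ge\frac lc-C\log(2+l/c).$$
This proves (5.2).

*Conclusion.* The theorem is trivial for $l<K$. For $l\ge K$, let $n=\lceil K^{1/3}l^{2/3}\rceil$, so that $K\le n\le l$. If $c\le n$, then (5.2) gives $D_l\le Cn\log(2+l/n)$, which suffices. If $c>n$, repeating a cycle of length $n$ gives $D_l\le(l/n)D_n+n$, and (5.1) applies to $D_n$. □

The order $\log\kappa$ of the cycle length cannot be reduced. For real intervals, Zolotarev's solution takes the form $\mathcal G(\sigma_l)=l\log\rho$, where $\mathcal G$ is the Grötzsch ring function and $\log\rho\sim\pi^2/\log\kappa$ [1, §3]. It follows that $\eta_l=\log(1/\sigma_l)/\mathcal G(\sigma_l)$ tends to zero with $l/\log\kappa$. We do not claim that the exponent $1/3$ is best possible.

## 6. Cycles of fixed length: Hilbert's inequality.

For distinct real nodes $t=(t_0,\dots,t_l)$, let $H(t)$ be the skew-symmetric matrix with off-diagonal entries $1/(t_j-t_k)$. Its norm is the best constant in Hilbert's inequality for these nodes. Montgomery and Vaughan [8] proved that $\|H(t)\|_2\le\pi/\min_{j\ne k}|t_j-t_k|$. See [9] for further spectral properties and [7] for a connection with polynomials. Put
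$$m_l=\inf\{\|H(t)\|_2:\ -1\le t_0<\dots<t_l\le1\}.$$

**THEOREM 6.1.** *The infimum $m_l$ is attained. For complex intervals and fixed $l\ge1$,*

$$\lim_{R\to\infty}\eta_l=\frac{2m_l}{\pi l}.\tag{6.1}$$

*Proof.* Scale so that $E=[-1,1]+i\alpha$, where $\alpha=1/R$. For a monic polynomial $p$ with $l$ zeros $\zeta_j\in\mathbb H$, put
$$\vartheta_p(x)=\operatorname{Im}\frac{p'(x)}{p(x)}=\sum_j\frac{\operatorname{Im}\zeta_j}{|x-\zeta_j|^2},\qquad m=\sup_p\min_{[-1,1]}\vartheta_p.$$
For fixed zeros, $G_Z(x+i\alpha)=2\alpha\vartheta_p(x)+o(\alpha)$ uniformly on $[-1,1]$. This bounds $L_l$ from below.

For an upper bound we use [1, Thm. 2.1]. It states that, if $A$ and $B$ are normal with spectra in $E$ and $F$ and $AX-XB$ has rank one, then the singular values of $X$ satisfy $s_{l+1}(X)\le\sigma_ls_1(X)$. For fixed $t$, take $A=B^*=\operatorname{diag}(t_j+i\alpha)$ and
$$X=\Big(\frac i{t_j-t_k+2i\alpha}\Big)_{j,k}=\frac I{2\alpha}+iH(t)+O_t(\alpha).$$
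This gives $L_l\le2\alpha\|H(t)\|_2+o(\alpha)$. Thus
$$m\le\liminf_{\alpha\to0}\frac{L_l}{2\alpha}\le\limsup_{\alpha\to0}\frac{L_l}{2\alpha}\le m_l.$$
Since $\eta_l=cL_l/l$ and $c\sim R/\pi$, it suffices to find nodes with $\|H(t)\|_2\le m$.

The supremum $m$ is attained. Indeed, pass to a maximizing sequence whose zeros converge in the closed extended half-plane. Zeros that tend to the boundary contribute nothing in the limit, except at finitely many $x$. The remaining zeros therefore give a sum of at least $m$ on $[-1,1]$. If fewer than $l$ remained, adding zeros would exceed $m$.

Let $p$ be extremal. The numerator of $\vartheta_p-m$ has degree $2l$, and its zeros in $(-1,1)$ are at least double. So $\vartheta_p=m$ at no more than $l+1$ points of $[-1,1]$. No perturbation $p+\varepsilon u$ with $\deg u<l$ can increase $\vartheta_p$ to first order at all of them. By the separation theorem, there are points $t_0,\dots,t_n$ among them, with $n\le l$, and weights $w_k>0$ of sum one, such that

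$$\sum_kw_k\,(u/p)'(t_k)=0\qquad(\deg u<l).\tag{6.2}$$

Separation gives the imaginary part of this identity, and replacing $u$ by $iu$ gives the real part.

Taking $u/p=(z-\zeta_j)^{-\nu}$ in (6.2) shows that $\sum_kw_k(z-t_k)^{-2}$ vanishes at the zeros of $p$, with their multiplicities. It also vanishes at their conjugates. Hence $n=l$ and
$$\sum_k\frac{w_k}{(z-t_k)^2}=\frac{pp^\#}{P^2},\qquad P=\prod_k(z-t_k).$$
Comparing principal parts and using $\vartheta_p(t_k)=m$, we get

$$w_k=\Big|\frac p{P'}(t_k)\Big|^2,\qquad\frac{p'}p(t_k)=\frac{P''}{2P'}(t_k)+im.\tag{6.3}$$

Given $a\in\mathbb C^{l+1}$, write $\sum_ka_k/(z-t_k)=q/P$ and put $\varphi=q/p$. The constant term in the Laurent series of $q/P$ at $t_k$ is $(Ha)_k$. By (6.3),
$$a_k=\frac{p\,\varphi}{P'}(t_k),\qquad(Ha)_k=\frac{p\,(\varphi'+im\varphi)}{P'}(t_k).$$
Consequently,

$$\operatorname{Im}(a^*Ha)=m\|a\|^2+\sum_kw_k\operatorname{Im}(\varphi'\bar\varphi)(t_k).\tag{6.4}$$

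By partial fractions, $|\varphi|^2=\text{const}+2\operatorname{Re}(u/p)$ on $\mathbb R$ for some $u$ with $\deg u<l$. In the lower half-plane the left side is bounded and subharmonic, so it lies below the harmonic right side. Comparing normal derivatives gives $\operatorname{Im}(\varphi'\bar\varphi)\le\operatorname{Im}(u/p)'$ on $\mathbb R$.

By (6.2), the sum in (6.4) is therefore nonpositive. The Hermitian matrix $-iH$ has a spectrum symmetric about zero, so $\|H\|_2\le m$. □

Equidistant nodes and the inequality of [8] give $m_l\le\pi l/2$. Letting $R\to\infty$ in Theorem 4.1(a) yields the first two terms of $m_l$.

**COROLLARY 6.2.** *For $l\ge2$,*
$$m_l=\frac{\pi l}2-\frac{\log^2l}{4\pi}+O(\log l).$$

## 7. The model problem.

Central differences for $-\Delta u+a(u_x+u_y)$ on the unit square lead to $AX+XA^T=Y$. Here $A=\operatorname{tridiag}(-1-\tau,\,2,\,-1+\tau)$, and $\tau$ is the grid Reynolds number. For $\tau>1$ the eigenvalues of $A$ lie in the complex interval with $\alpha=2$ and $\gamma=2\sqrt{\tau^2-1}$. Thus $R=\sqrt{\tau^2-1}$, and $R\to\infty$ is the limit of strong convection. As in [12], we compare bounds for the spectral radius; transient effects of nonnormality are not included.

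Clearly $m_1=1/2$. For three nodes, $\|H(t)\|_2^2=\sum_{j<k}(t_j-t_k)^{-2}$, which is least for $t=(-1,0,1)$. Hence $m_2=3/2$. Both values agree with the explicit solutions in [12, Thms. 4.1 and 4.3].

TABLE 7.1
*Limiting efficiency of optimal cycles.*

| | Real interval, $\kappa\to\infty$ | Complex interval, $R\to\infty$ |
|---|---|---|
| $\lim\eta_1$ | $0$ | $1/\pi\approx0.318$ |
| $\lim\eta_2$ | $0$ | $3/(2\pi)\approx0.477$ |
| $\lim\eta_l$, $l\ge2$ | $0$ | $1-\dfrac{\log^2l}{2\pi^2l}+O\Big(\dfrac{\log l}l\Big)$ |
| Length for a fixed efficiency in $(0,1)$ | of order $\log\kappa$ | bounded |

In the limit of strong convection, the second parameter increases the rate by the factor $3/2$. All further parameters together, however they are chosen, can gain at most another factor $2\pi/3\approx2.09$. For real intervals the corresponding gain is unbounded. This gives a precise form, for complex intervals, to the observation in [12] that two optimal parameters are comparable with long parameter sequences.
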